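\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,latexsym}
\usepackage{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\ST}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\crit}{\varphi^{\star}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newenvironment{proof}[1][Proof]{\noindent{\bf #1.}}{\hfill$\Box$\bigskip}

\title{A Critical Exploitation Rate\\ for the Viability of Harvested Ecosystems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study discrete--time ecosystem models with any number of species, concave growth coefficients (\emph{e.g.} Lotka--Volterra models with arbitrary interactions) and one unbounded harvesting effort per species, under minimal biomass and minimal catch constraints. We show that the viability kernel changes nature at a universal exploitation rate $\crit$, with $1/10<\crit\leq 1/3$. Suppose that the minimal catch of each species is at least $\crit$ times its largest biomass compatible with the constraints. If a fraction $\eps$ of the minimal catches is given up, every viable state can be led to a steady state in $O(\eps^{-2})$ periods, and viability can be certified on a finite horizon. Neither bound depends on the model or on the number of species. At every smaller rate, both statements fail for suitable Lotka--Volterra models with two trophic levels: some states can be sustained only by perpetual oscillation, and the horizon can be exponential in the number of species. For Lotka--Volterra models, deciding viability with a small fixed tolerance is NP--complete at and above $\crit$, and PSPACE--complete below.
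\end{abstract}

\noindent{\bf Key words:} viability kernel; ecosystem management; Lotka--Volterra models; steady states; computational complexity.

\tableofcontents

\section{Introduction}

We consider harvested ecosystems of the form
\[
x_i(t+1)=x_i(t)\big(R_i(x(t))-u_i(t)\big), \qquad i=1,\ldots,n, \quad t\in\NN,
\]
where $x_i$ is the biomass of species $i$, $R_i$ its growth coefficient and $u_i$ the harvesting effort. At all times, biomasses must stay above thresholds $b_i$ and catches $u_ix_i$ above thresholds $C_i$. The initial states from which this is possible form the viability kernel \citep{Aubin}. Since \citet{BDG}, this set has been a standard way to express that preservation and production can be reconciled.

\citet{ODOT} showed that, if the corner point $b$ can yield the catches $C$ without declining, the kernel is obtained after one step of the viability algorithm. Their argument is that every viable state can be harvested down to $b$ and held there. The ecosystem viable yields of \citet{EVY} rest on this result. It leaves two questions open when the condition at the corner fails. Can a viable ecosystem still be brought to a steady state without breaking the constraints? Does a short horizon still suffice to recognize the viable states?

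For linear systems with convex constraints, the kernel is, under controllability and interiority assumptions, the closure of the set of states that can be steered to an equilibrium \citep{GC,SM,LO}. \citet{SM} point out that such properties generally fail for nonlinear systems, and \citet{Szolnoki} relates nonlinear kernels to control sets. Monotone population models can be handled by comparison arguments \citep{DDGR}. Beyond such cases, kernels and sustainable thresholds are mostly computed numerically, in low dimension \citep{SP,BSP,RD,GHP}. We are not aware of an earlier answer to either question for arbitrary interactions among arbitrarily many species.

We answer both questions for concave growth coefficients, in terms of the \emph{exploitation rate}. This is the smallest ratio, over all species, of the minimal catch to the largest biomass compatible with the constraints. There is a universal constant $\crit\in\,]1/10,1/3]$ such that both answers are positive at and above $\crit$, up to an arbitrarily small loss of catches, with bounds that do not depend on the model. At any rate below $\crit$, both answers are negative for some Lotka--Volterra models with two trophic levels. The same constant separates NP--completeness from PSPACE--completeness of the approximate viability problem. We characterize $\crit$ by an inequality on scalar sequences, but we do not determine its exact value.

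The two sides come from one theorem of the alternative. Either there is a way of averaging a trajectory with its own future that preserves the constraints in every model, or there is a cycle that no such averaging can damp. The averaging refines the classical use of time averages in Lotka--Volterra systems \citep{HHJ}, and relies on the carr\'e du champ identity for Markov generators \citep{BGL}. The cycle serves as a self--correcting clock, around which we build ecosystems that compute. Simulating machines is a well--known route to hardness results in control \citep{KCG,BT,AB}, and we borrow from \citet{Smale} a device for making interactions competitive. What has to be overcome here is that the manager may remove any amount of any species at any time.

Section~\ref{sec:model} presents the model and states the main theorems. The critical rate is defined and estimated in Section~\ref{sec:critical}. Section~\ref{sec:above} treats generic concave models at and above this rate, and Section~\ref{sec:below} contains the Lotka--Volterra constructions. The hake--anchovy couple serves as an illustration in Section~\ref{sec:peru}.

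\section{Discrete--time viability for harvested ecosystems}
\label{sec:model}

Products, quotients and inequalities between vectors are componentwise, and $|\cdot|$ is the supremum norm.

\subsection{Dynamics and constraints}

A \emph{model} consists of a map $R:\,]0,+\infty[^n\to\RR^n$ with concave components, and of thresholds $b,C\in\,]0,+\infty[^n$. No sign or monotonicity assumption is made on $R$. Since efforts are not bounded above, they can be eliminated. A finite or infinite sequence of states is a trajectory meeting the constraints exactly when
\begin{equation}
x(t)\geq b \qquad\text{and}\qquad x(t+1)+C\leq x(t)R\big(x(t)\big)
\label{eq:adm}
\end{equation}
whenever the terms are defined. We call such a trajectory \emph{$(b,C)$--admissible}.

The \emph{viability kernel} $\VV(b,C)=\VV_\infty(b,C)$ is the set of initial states of infinite admissible trajectories. The kernel until time $T$, denoted $\VV_T(b,C)$, is the set of initial states of admissible trajectories $x(0),\ldots,x(T)$. These sets decrease with $T$ and are the iterates of the viability algorithm. The first one,
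\[
\VV_1(b,C)=\{x\geq b \mid R(x)\geq (b+C)/x\},
\]
is explicit and convex. For $\varphi>0$, we say that the model is \emph{$\varphi$--exploited} if
\begin{equation}
\varphi\, x\leq C \quad\text{for all } x\in\VV_1(b,C).
\label{eq:exploited}
\end{equation}

A \emph{Lotka--Volterra model} has $R(x)=r+Ax$. We call it a \emph{two--level model} if all $A_{ii}$ are negative and the species split into prey and predators as follows. A prey $i$ has $r_i>1$ and $A_{ij}\leq0$ for all $j$. A predator $j$ has $0<r_j<1$ and does not interact with other predators. For a prey $i$ and a predator $j$, either $A_{ij}<0<A_{ji}$ or $A_{ij}=A_{ji}=0$.

\subsection{Steady states and recovery sets}

The \emph{steady states} are the constant admissible trajectories. They form the convex set
\[
\ST(b,C):=\{x\geq b\mid R(x)\geq 1+C/x\}.
\]
The \emph{recovery set} $\WW_N(b,C)$ is the set of initial states of infinite admissible trajectories that are constant from time $N$ on. With $\WW:=\bigcup_N\WW_N$, we have
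\[
\ST\subset\WW_N\subset\WW\subset\VV\subset\VV_T .
\]
In this notation, the result of \citet{ODOT} says that $\WW_1=\VV=\VV_1$ when $b\in\ST$.

The mere existence of a steady state does not depend on the exploitation rate.

\begin{proposition}
\label{pr:steady}
If there is a bounded infinite $(b,C)$--admissible trajectory, then $\ST(b,C)\neq\emptyset$.
\end{proposition}

\begin{proof}
Let $\bar x_T$ be the mean of $x(0),\ldots,x(T-1)$. By concavity of $R$ and the inequalities between arithmetic, geometric and harmonic means,
\[
R(\bar x_T)\geq\frac1T\sum_{t<T}\frac{x(t+1)+C}{x(t)}\geq\Big(\frac{x(T)}{x(0)}\Big)^{1/T}+\frac{C}{\bar x_T}.
\]
Hence every limit point of $(\bar x_T)$ belongs to $\ST(b,C)$.
\end{proof}

The difficulty is to know whether a steady state can be \emph{reached}. The set of admissible trajectories is not convex in general, so one cannot simply interpolate between a trajectory and its mean.

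\subsection{Main results}

\begin{theorem}
\label{th:main}
There is a constant $\crit$, with $1/10<\crit\leq1/3$, that has the following properties.
\begin{enumerate}
\item[(a)] For $0<\eps<1$, there are integers $N(\eps)=O(\eps^{-2})$ and $T(\eps)$, depending on $\eps$ only, such that every $\crit$--exploited model satisfies
\begin{equation}
\VV(b,C)\subset\VV_{T(\eps)}(b,C)\subset\WW_{N(\eps)}\big(b,(1-\eps)C\big)\subset\VV\big(b,(1-\eps)C\big).
\label{eq:sandwich}
\end{equation}
For such a model,
\begin{equation}
\VV(b,C)=\bigcap_{0<\eps<1}\WW\big(b,(1-\eps)C\big).
\label{eq:kernel}
\end{equation}
For $1/3$--exploited models, one may take $N(\eps)=\lceil25\eps^{-2}\rceil$ and $T(\eps)=O(\eps^{-2})$.
\item[(b)] For every $\varphi\in\,]0,\crit[$, there is $\eps>0$ such that the following holds.
\begin{enumerate}
\item[(b1)] Some $\varphi$--exploited two--level model has $\ST(b,C)\neq\emptyset$ and has a state in $\VV(b,C)$ that is not in $\WW\big((1-\eps)b,(1-\eps)C\big)$.
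\item[(b2)] For every $m\geq1$, some $\varphi$--exploited two--level model with $O(m)$ species has a state in $\VV_{2^m}(b,C)$ that is not in $\VV\big((1-\eps)b,(1-\eps)C\big)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Let us comment on assumption~\eqref{eq:exploited}. The proof of (a) only uses the bound $\varphi x(t)\leq C$ along the trajectory under study (Proposition~\ref{pr:recovery}), which is much weaker. The examples in (b) satisfy the bound on the whole of $\VV_1$. Thus both ways of measuring exploitation lead to the same constant.

Let $\textsc{Viab}(\varphi,\eps)$ be the following promise problem. The input is a $\varphi$--exploited Lotka--Volterra model and a state $x_0$, all with rational data. The answer must be yes if $x_0\in\VV(b,C)$, and no if $x_0\notin\VV(b,(1-\eps)C)$.

\begin{theorem}
\label{th:complexity}
Let $\varphi>0$. For every sufficiently small rational $\eps>0$, the problem $\textsc{Viab}(\varphi,\eps)$ is NP--complete if $\varphi\geq\crit$, and PSPACE--complete if $\varphi<\crit$. Hardness holds for two--level models. Moreover, there is a fixed $\varphi$--exploited two--level model, with rational data, for which no algorithm decides whether a rational state belongs to $\VV(b,C)$.
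\end{theorem}

For rational Lotka--Volterra models, membership in each $\VV_T$ is decidable by Tarski's theorem. The last assertion therefore shows that the loss $\eps$ in~\eqref{eq:sandwich} cannot be dropped, however high the exploitation rate.

\section{The critical exploitation rate}
\label{sec:critical}

This section involves scalar sequences only. Let $\cA$ be the set of sequences $a=(a_k)_{k\in\NN}$ with $0<\inf a\leq\sup a\leq1$. For a given rate $\varphi>0$, put
\[
v_k(a):=\frac{a_{k+1}+\varphi}{a_k},\qquad D_k(a):=(a_k-a_0)\big(v_k(a)-v_0(a)\big).
\]
Thus $v_k(a)$ is the growth coefficient that a stock needs in order to follow $a$ and yield $\varphi$. The quantity $D_k(a)$ is nonincreasing in $\varphi$, and
\begin{equation}
a_kD_k(a)=(a_k-a_0)(a_{k+1}-a_1)-v_0(a)(a_k-a_0)^2 .
\label{eq:D}
\end{equation}

\subsection{An alternative}

A \emph{smoothing law} at rate $\varphi$ is a probability $(\mu_k)_{k\geq1}$, with $\mu_1>0$, such that
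\begin{equation}
\sum_{k\geq1}\mu_kD_k(a)\leq0\quad\text{for all } a\in\cA .
\label{eq:smoothing}
\end{equation}
A \emph{rigid cycle} at rate $\varphi$ is a finite family $\cF$ of sequences of $\cA$ with a common period $p\geq3$, together with weights $\nu_a>0$, such that
\begin{equation}
\sum_{a\in\cF}\nu_aD_k(a)>0\quad\text{for } k=1,\ldots,p-1 .
\label{eq:rigid}
\end{equation}

\begin{proposition}
\label{pr:alternative}
At each rate $\varphi>0$, there is either a smoothing law or a rigid cycle, and not both.
\end{proposition}

\begin{proof}
For a $p$--periodic sequence, $D_k$ is $p$--periodic in $k$ and vanishes at multiples of $p$. If both objects existed, $\sum_k\mu_k\sum_a\nu_aD_k(a)$ would be positive because $\mu_1>0$, contradicting~\eqref{eq:smoothing}.

Suppose that there is no rigid cycle, and fix $p\geq3$. The convex cone generated by the vectors $(D_1(a),\ldots,D_{p-1}(a))$, with $a$ of period $p$, does not meet the open positive orthant. By separation, there is a probability $\mu^p$ on $\{1,\ldots,p-1\}$ with $\sum_k\mu^p_kD_k(a)\leq0$ for all such $a$.

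We bound $\mu_1^p$ from below. Take $a_0=1/2$, $a_1=1$ and $a_k=1/2-\eta$ for $2\leq k<p$, where $\eta\in\,]0,1/2[$ satisfies $(1+2\varphi)/(1-2\eta)\leq3/2+2\varphi$. Then $v_0=2+2\varphi$, and $v_k\leq v_0-1/2$ for $2\leq k<p$. So $D_k\geq\eta/2$ for these $k$, while $D_1\geq-(1+\varphi)$. This gives
\[
(1+\varphi)\mu^p_1\geq(1-\mu^p_1)\,\eta/2,
\]
and $\mu_1^p$ is bounded away from zero independently of $p$.

Along a subsequence, $\mu^p$ converges pointwise to some $\mu\geq0$ with $\mu_1>0$ and total mass at most one. Let $a\in\cA$ satisfy $a_k=a_0$ for $k>m$. Repeating its first $p>m+1$ terms periodically and letting $p\to\infty$, we obtain~\eqref{eq:smoothing} for $a$. For a general $a\in\cA$, replace $a_k$ by $a_0$ for $k>m$ and let $m\to\infty$. The $D_k$ stay uniformly bounded, so~\eqref{eq:smoothing} follows by dominated convergence. It remains to normalize $\mu$.
\end{proof}

We define $\crit$ as the supremum of the rates at which a rigid cycle exists. A rigid cycle remains rigid at all smaller rates, and at slightly larger ones. Hence \emph{rigid cycles exist exactly for $\varphi<\crit$, and smoothing laws exactly for $\varphi\geq\crit$}.

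\subsection{Bounds on the critical rate}

The next two lemmas give $1/10<\crit\leq1/3$.

\begin{lemma}
\label{le:lower}
There is a rigid cycle at rate $1/10$.
\end{lemma}

\begin{proof}
Define a sequence $(Z_k)$ of period $193$ in the Euclidean plane by $Z_0=0$, by the table below, and by $Z_k=\big((k-193)/2,\,0\big)$ for $7\leq k\leq192$. Put
\[
d_k:=\langle Z_k,Z_{k+1}-Z_1\rangle-\tfrac{11}{10}\langle Z_k,Z_k\rangle .
\]
We find
\[
\begin{array}{c|cccccc}
k&1&2&3&4&5&6\\ \hline
Z_k&(10,0)&(22,26)&(0,58)&(-37,64)&(-65,51)&(-83,29)\\
d_k&10&12&11.6&27.5&15.4&46
\end{array}
\]
For $7\leq k\leq192$, we have $Z_k=(-\ell,0)$ with $0<\ell\leq93$, and $d_k=\ell(95-\ell)/10>0$.

Let $a^i_k:=1-100\delta+\delta Z^i_k$ for the two coordinates $i=1,2$. These sequences belong to $\cA$ for small $\delta>0$. By~\eqref{eq:D}, $\delta^{-2}\big(D_k(a^1)+D_k(a^2)\big)\to d_k$ as $\delta\to0$. So they form a rigid cycle when $\delta$ is small.
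\end{proof}

\begin{lemma}
\label{le:upper}
Let $m_1=9/2$ and $m_k=(3/4)^{k-2}$ for $k\geq2$. Then $\mu_k=\frac2{17}m_k$ is a smoothing law at rate $1/3$.
\end{lemma}

\begin{proof}
Let $a\in\cA$. Put $B=1/a_0\geq1$, $x_k=a_k/a_0\in\,]0,B]$ and $g_k=x_k-1$. Then
\[
E_k:=-\frac{D_k(a)}{a_0}=g_1g_k+\frac{g_k}{x_k}(x_k-x_{k+1})+\frac B3\,\frac{g_k^2}{x_k},
\]
and we must show that $\sum_km_kE_k\geq0$.

Let $H(x)=x-1-\log x=\int_1^x(y-1)y^{-1}dy$. The value $H(x)$ lies between $(x-1)^2/2$ and $(x-1)^2/(2x)$, so that
\begin{equation}
\frac{g_k^2}{2B}\leq H(x_k)\leq\frac{Bg_k^2}{2x_k}.
\label{eq:H}
\end{equation}
By convexity of $H$, the middle term of $E_k$ is at least $H(x_k)-H(x_{k+1})$. We use this for $k\geq2$ and sum by parts. Since $m_{k-1}-m_k=m_k/3$ for $k\geq3$,
\[
\sum_{k\geq2}m_kE_k\geq g_1g_2+H(x_2)+\frac{Bg_2^2}{3x_2}+\sum_{k\geq3}m_k\Big(g_1g_k+\frac{Bg_k^2}{3x_k}-\frac{H(x_k)}3\Big).
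\]
By~\eqref{eq:H} and $x_k\leq B$, each bracket is at least $g_1g_k+g_k^2/6\geq-\frac32g_1^2$. As $\sum_{k\geq3}m_k=3$, the last sum is at least $-\frac92g_1^2$, which cancels the first term of $m_1E_1$. Therefore
\[
x_1\sum_{k\geq1}m_kE_k\geq\Theta:=\frac{9+3B}2\,g_1^2-\Big(\frac92-x_1\Big)g_1g_2+x_1\Big(H(x_2)+\frac{Bg_2^2}{3x_2}\Big).
\]

Suppose that $x_1\geq1$. The last bracket is at least $(\frac1{2B}+\frac13)g_2^2$. Computing a discriminant, we get $\Theta\geq0$ as soon as
\[
(9/2-x_1)^2\leq x_1(9+2B+9/B).
\]
If $x_1\leq9/2$, the left side is at most $49/4$ and the right side exceeds $17$. If $x_1>9/2$, the left side is at most $x_1^2\leq Bx_1$. So the inequality holds.

Suppose that $x_1<1$, and let $\theta=g_2/g_1$. If $\theta\leq1$, then $\Theta\geq(6-9/2)g_1^2$. If $\theta>1$, then $0<x_2<x_1<1$. This gives $H(x_2)\geq g_2^2/2$, $x_1B/x_2\geq1$ and $x_1>1-1/\theta$. Hence
\[
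\frac{\Theta}{g_1^2}\geq6-\frac92\theta+\frac{\theta^2}3+x_1\Big(\theta+\frac{\theta^2}2\Big)\geq5-4\theta+\frac56\theta^2>0 .
\]
\end{proof}

\section{Viable control of generic concave ecosystem models}
\label{sec:above}

We fix a smoothing law $\mu$ at rate $\varphi$. We show that it smooths admissible trajectories without destroying admissibility. We then apply the smoothing gradually in time.

\subsection{Averaging a trajectory with its future}

On bounded sequences, define $(Pa)(t)=\sum_k\mu_k\,a(t+k)$, $L=P-I$ and $P_\tau=e^{\tau L}$ for $\tau\geq0$. Then
\[
(P_\tau a)(t)=\EE\big[a(t+S_\tau)\big],
\]
where $(S_\tau)$ is a compound Poisson process with intensity one and jump law $\mu$. In particular, $P_\tau$ preserves order and maps $\cA$ into $\cA$. We write $v(a)$ for the sequence $(v_t(a))_{t\in\NN}$.

\begin{lemma}
\label{le:flow}
For $a\in\cA$ and $\tau\geq0$, we have $v(P_\tau a)\leq P_\tau v(a)$.
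\end{lemma}

\begin{proof}
Put $a^\tau=P_\tau a$ and $v^\tau=v(a^\tau)$. Both are continuously differentiable in $\tau$ for the supremum norm. The product $a^\tau v^\tau=a^\tau(\cdot+1)+\varphi$ solves the same linear equation as $a^\tau$, so
\[
L(a^\tau v^\tau)=\partial_\tau(a^\tau v^\tau)=v^\tau La^\tau+a^\tau\partial_\tau v^\tau .
\]
On the other hand,
\[
\big(L(a^\tau v^\tau)-v^\tau La^\tau-a^\tau Lv^\tau\big)(t)=\sum_k\mu_k\big(a^\tau(t+k)-a^\tau(t)\big)\big(v^\tau(t+k)-v^\tau(t)\big).
\]
The right side is nonpositive, by~\eqref{eq:smoothing} applied to $a^\tau(t+\cdot)$. Hence $\partial_\tau v^\tau\leq Lv^\tau$. It follows that $\sigma\mapsto P_{\tau-\sigma}v^\sigma$ is nonincreasing on $[0,\tau]$, and we compare its values at the two ends.
\end{proof}

\begin{lemma}
\label{le:poisson}
For $a\in\cA$, $\tau>0$ and $t\in\NN$,
\[
|\partial_\tau P_\tau a(t)|\leq\frac1{2\sqrt\tau},\qquad|P_\tau a(t+1)-P_\tau a(t)|\leq\frac1{2\sqrt{\mu_1\tau}} .
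\]
\end{lemma}

\begin{proof}
Let $K$ be a Poisson variable with mean $\lambda$, and let $F$ take values in $[0,1]$. The classical identity $\EE F(K+1)=\EE[F(K)K/\lambda]$ gives
\[
|\EE F(K+1)-\EE F(K)|=\big|\EE\big[(F(K)-\tfrac12)(K/\lambda-1)\big]\big|\leq\frac1{2\sqrt\lambda}.
\]
For the first estimate, take $\lambda=\tau$ and $F(k)=P^ka(t)$. For the second, take for $K$ the number of jumps of size one in $S_\tau$. It has mean $\mu_1\tau$ and is independent of the other jumps.
\end{proof}

\subsection{Expression of the viability kernel}

\begin{proposition}
\label{pr:recovery}
Let $0<\eps<1$ and $N=\big\lceil2/(\sqrt{\mu_1}\,\varphi^2\eps^2)\big\rceil$. There is an integer $T$, depending only on $\mu$, $\varphi$ and $\eps$, for which the following holds in every model. If $x(0),\ldots,x(T)$ is $(b,C)$--admissible and $\varphi x(t)\leq C$ for $t<T$, then some infinite $(b,(1-\eps)C)$--admissible trajectory starts at $x(0)$, stays below $C/\varphi$, and is constant from time $N$ on. If $\mu$ has a finite second moment, then $T=O(\eps^{-2})$.
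\end{proposition}

The new trajectory is given by formula~\eqref{eq:plan} below. Its states are weighted means of those of the old one, with weights that do not depend on the model.

\medskip

\begin{proof}
Choose the unit of each biomass so that $C_i=\varphi$. Then $b\leq x(t)\leq1$ for $t<T$. Put $h=\eps\varphi/2$, and let $T\geq2$ be the least integer such that
\[
\PP\big(N+S_{h^2N^2}\geq T-1\big)\leq h .
\]
If $\mu$ has a finite second moment, the mean and variance of $S_{h^2N^2}$ are $O(h^{-2})$. Chebyshev's inequality then gives $T=O(h^{-2})$.

Redefine $x(t):=x(T-1)$ for $t\geq T$, so that each component of $x$ belongs to $\cA$. By~\eqref{eq:adm}, we have $R(x(t))\geq v(x)(t)$ for $t<T-1$. For $t\geq T-1$, we still have $R(x(t))\geq\varphi/x(t)=v(x)(t)-1$.

Let $x^\tau=P_\tau x$, so that $b\leq x^\tau\leq1$. For $t\leq N$ and $\tau\leq h^2N^2$, Jensen's inequality and Lemma~\ref{le:flow} yield
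\[
R\big(x^\tau(t)\big)\geq\EE\,R\big(x(t+S_\tau)\big)\geq P_\tau v(x)(t)-h\geq v(x^\tau)(t)-h .
\]
Multiplying by $x^\tau(t)\leq1$, we get
\begin{equation}
x^\tau(t)R\big(x^\tau(t)\big)\geq x^\tau(t+1)+\varphi-h .
\label{eq:almost}
\end{equation}
Now define
\begin{equation}
\tilde x(t):=x^{h^2t^2}(t)\ \text{ for } t\leq N,\qquad\tilde x(t):=\tilde x(N)\ \text{ for } t>N .
\label{eq:plan}
\end{equation}
Then $\tilde x(0)=x(0)$. We claim that
\[
\tilde x(t+1)\leq x^{h^2t^2}(t+1)+h\quad\text{for } 0\leq t\leq N .
\]
For $t<N$, integrate the first estimate of Lemma~\ref{le:poisson} from $h^2t^2$ to $h^2(t+1)^2$. For $t=N$, use the second estimate and the inequality $1/(2\sqrt{\mu_1}\,hN)\leq h$. Together with~\eqref{eq:almost}, the claim gives
\[
\tilde x(t)R(\tilde x(t))\geq\tilde x(t+1)+(1-\eps)\varphi
\]
for $t\leq N$, hence for all $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
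In an admissible trajectory, every state that has a successor belongs to $\VV_1$. So Proposition~\ref{pr:recovery}, with a fixed smoothing law at rate $\crit$, gives the middle inclusion of~\eqref{eq:sandwich}. The other two inclusions are immediate. For $1/3$--exploited models we use the law of Lemma~\ref{le:upper}. It has a finite second moment, and $2/(\sqrt{\mu_1}\,\varphi^2)=6\sqrt{17}<25$.

One inclusion in~\eqref{eq:kernel} follows from~\eqref{eq:sandwich}. Conversely, suppose that a state starts an infinite $(b,(1-\eps)C)$--admissible trajectory for each $\eps$. The concave map $R$ is continuous. By induction on $t$, the states of these trajectories at time $t$ lie in a compact subset of $\{x\geq b\}$ that does not depend on $\eps$. A diagonal limit as $\eps\to0$ is $(b,C)$--admissible.
\end{proof}

\section{Viability kernels for two--level Lotka--Volterra systems}
\label{sec:below}

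We now show that two--level models can simulate a large class of systems, and that a rigid cycle makes the simulation insensitive to a relaxation of the thresholds.

A \emph{quadratic system} $\Gamma$, of dimension $d\geq1$ and with $q$ constraints, is given by affine functions $f_l,g_l,h_l$ ($1\leq l\leq q$) with rational coefficients, bounded by $1$ in absolute value on $[-1,1]^{2d}$. Such functions are $1$--Lipschitz for $|\cdot|$. An \emph{$\eta$--path} is a sequence $s^0,s^1,\ldots$ in $[-1,1]^d$ such that
\[
h_l\leq f_lg_l+\eta\quad\text{at }(s^k,s^{k+1}),\quad\text{for all $l$ and $k$}.
\]
Its length is its number of steps. A \emph{path} is a $0$--path.

\begin{proposition}
\label{pr:simulation}
Let $\varphi>0$. There are integers $p\geq3$ and $M\geq2$, depending only on $\varphi$, with the following property. From any quadratic system $\Gamma$, one can compute in polynomial time a $\varphi$--exploited two--level model with $n\leq M(d+q)$ species, and an affine map $\iota:\RR^d\to\RR^n$, all with rational data, such that:
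\begin{enumerate}
\item[(i)] If $\Gamma$ has a path of length $k\leq\infty$ from $s^0$, then $\iota(s^0)\in\VV_{pk}(b,C)$.
\item[(ii)] Let $0\leq\eps\leq1/M$ and $s^0\in[-1,1]^d$. Let $x$ be an infinite $\big((1-\eps)b,(1-\eps)C\big)$--admissible trajectory with $|x(0)-\iota(s^0)|\leq\eps$. Then $\Gamma$ has an $M\eps$--path of length one from $s^0$. If $\varphi<\crit$ or $\eps=0$, then $\Gamma$ has an infinite $M\eps$--path from $s^0$, and $|x(t+1)-x(t)|\geq1/M$ for all $t$.
\end{enumerate}
\end{proposition}

The proof occupies the next two subsections. There, all constants, including those in $O(\cdot)$, depend only on $\varphi$.

\subsection{An auxiliary system with a clock}

Fix a rational $\psi>\varphi$, with $\psi<\crit$ if $\varphi<\crit$. The quantities $v_k$ and $D_k$ now refer to the rate $\psi$.

If $\varphi\geq\crit$, put $p=3$ and $\cF=\emptyset$. If $\varphi<\crit$, take a rigid cycle $(\cF,\nu)$ at rate $\psi$, of period $p$. Since~\eqref{eq:rigid} is strict, its data may be taken rational. We may also assume that
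\begin{equation}
\sum_{a\in\cF}\nu_aa_k\ \text{ does not depend on } k .
\label{eq:balance}
\end{equation}
To see this, add to $\cF$ the sequence $1-\delta\sum_a\nu_aa$ with weight $1/\delta$, for a small rational $\delta>0$. By~\eqref{eq:D}, this changes the sums in~\eqref{eq:rigid} by $O(\delta)$ only.

Indices $j$, called phases, are taken modulo $p$. The \emph{marker} of phase $j$ is the $p$--periodic sequence equal to $1/2$ at phase $j$ and to $1$ elsewhere. The \emph{clock sequences} are the markers and the members of $\cF$. Let $b_0\leq1/2$ be their least value, and put
\[
\Lambda=\frac{1+\psi}{b_0},\qquad\rho=1+\frac{4\psi}3,\qquad\chi=\frac1{4\rho+8}.
\]

The auxiliary system has as variables a vector $\lambda\in[0,1]^p$, a vector $\xi=(s,\hat s)\in[-1,1]^{2d}$, and one pair $(X,G)\in[b_0,1]\times[0,\Lambda]$ for each of the \emph{stocks} listed below. We write $\omega$ for the vector of all variables and $\Omega$ for the box in which it ranges. Each stock obeys
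\begin{equation}
X(t+1)+\psi\leq X(t)\,G(t),
\label{eq:stock}
\end{equation}
which is automatic when $G(t)=\Lambda$. All other constraints are linear and are imposed at every time. The first ones are
\begin{equation}
\sum_j\lambda_j=1,\qquad|s-\hat s|\leq2(1-\lambda_0).
\label{eq:L1}
\end{equation}
Each clock sequence $a$ has a stock, subject to
\begin{equation}
X=\sum_j\lambda_ja_j,\qquad G=\sum_j\lambda_jv_j(a).
\label{eq:L2}
\end{equation}
Each \emph{test} $(j,f,g,h)$, made of a phase and three affine functions of $\xi$, has a stock, subject to
\begin{equation}
\begin{gathered}
\big|X-\tfrac34-\chi f\big|\leq1-\lambda_j,\qquad|G-\rho-\chi g|\leq\Lambda(1-\lambda_j),\\
\big|X-\tfrac34-\chi(\rho f+\tfrac34g+\chi h)\big|\leq1-\lambda_{j+1}.
\end{gathered}
\label{eq:L3}
\end{equation}
The tests are, for all $i\leq d$ and $l\leq q$,
\[
(j,\pm s_i,0,0)\ \text{ for } j\neq p-1,\qquad(j,\pm\hat s_i,0,0)\ \text{ for } j\neq0,\qquad(1,f_l,g_l,h_l).
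\]
The values with which~\eqref{eq:L3} compares $X$ and $G$ lie in $[1/2,1]$ and $[0,\Lambda]$ respectively. So each of these constraints is void when the relevant coordinate of $\lambda$ is zero. Note also that
\[
(\tfrac34+\chi f)(\rho+\chi g)-\psi=\tfrac34+\chi(\rho f+\tfrac34g+\chi fg).
\]
Hence, when $\lambda_j(t)=\lambda_{j+1}(t+1)=1$, inequality~\eqref{eq:stock} for the test reads
\begin{equation}
(\rho f+\tfrac34g+\chi h)\big(\xi(t+1)\big)\leq(\rho f+\tfrac34g+\chi fg)\big(\xi(t)\big).
\label{eq:test}
\end{equation}

An \emph{$\eta$--solution} is a sequence in $\Omega$ that satisfies~\eqref{eq:stock}--\eqref{eq:L3} up to an additive error $\eta$.

\begin{lemma}
\label{le:lift}
There is an affine map $\omega_0$ such that each path of length $k\leq\infty$ from $s^0$ gives a $0$--solution of length $pk$ starting at $\omega_0(s^0)$.
\end{lemma}

\begin{proof}
At time $pi+j$, with $0\leq j<p$, let $\lambda$ be the unit vector of phase $j$. Let $\xi=(s^i,s^i)$ if $j=0$, and $\xi=(s^i,s^{i+1})$ otherwise. The clock stocks are given by~\eqref{eq:L2} and satisfy~\eqref{eq:stock} with equality. For a test stock, give $X$ and $G$ the values that~\eqref{eq:L3} forces, when it does, and otherwise $X=3/4$ and $G=\Lambda$. It only remains to check~\eqref{eq:test} at the phase of the test. For the first two kinds of tests, the coordinate concerned does not change. For the third kind, $\xi$ does not change and $h_l\leq f_lg_l$. The initial point is an affine function of $s^0$.
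\end{proof}

\begin{lemma}
\label{le:clock}
Let $\eta\geq0$ be smaller than a suitable constant. Let $\omega$ be an infinite $\eta$--solution with $|\omega(0)-\omega_0(s^0)|\leq\eta$, where $s^0\in[-1,1]^d$. Then $\Gamma$ has an $O(\eta)$--path of length one from $s^0$. If $\varphi<\crit$ or $\eta=0$, it has an infinite one, and $\lambda_{t\bmod p}(t)\geq1-O(\eta)$ for all $t$.
\end{lemma}

\begin{proof}
At the cost of errors $O(\eta)$, we normalize each $\lambda(t)$ to a probability vector. Put $e(t)=1-\lambda_{t\bmod p}(t)$, so that $e(0)=O(\eta)$. Let $a$ be a clock sequence. Since $a_jv_j(a)=a_{j+1}+\psi$, relations~\eqref{eq:stock} and~\eqref{eq:L2} give
\begin{equation}
\sum_j\lambda_j(t+1)a_j\leq\sum_j\lambda_j(t)a_{j+1}-c_a(t)+O(\eta),
\label{eq:cov}
\end{equation}
where
\[
c_a(t)=\sum_{0\leq j<k<p}\lambda_j(t)\lambda_k(t)\,(a_k-a_j)\big(v_k(a)-v_j(a)\big)
\]
is the covariance of $a$ and $v(a)$ under $\lambda(t)$. Clearly $|c_a(t)|=O(e(t))$. Taking for $a$ the marker of phase $t+1$, we obtain
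\begin{equation}
e(t+1)\leq K\big(e(t)+\eta\big)
\label{eq:drift}
\end{equation}
for a constant $K$. Thus $e(t)=O(\eta)$ for $t\leq p$, and $e\equiv0$ if $\eta=0$.

Suppose now that $\varphi<\crit$. Sum~\eqref{eq:cov} over $\cF$ with the weights $\nu_a$. By~\eqref{eq:balance}, the linear terms cancel, and so $\sum_a\nu_ac_a(t)\leq O(\eta)$. Let $t$ be a multiple of $p$, and let $c>0$ be the least of the sums in~\eqref{eq:rigid}. Separating the terms with $j=0$, we find
\[
c\,e(t)\big(1-e(t)\big)-O\big(e(t)^2\big)\leq\sum_{a\in\cF}\nu_ac_a(t)\leq O(\eta).
\]
Hence there are constants $e_0>0$ and $K'$ such that, at multiples of $p$,
\begin{equation}
e(t)\leq e_0\ \Longrightarrow\ e(t)\leq K'\eta .
\label{eq:reset}
\end{equation}
For small $\eta$, this applies at $t=0$. If $e(pi)\leq K'\eta$, then~\eqref{eq:drift} gives $e(t)\leq K''\eta$ for $pi\leq t\leq pi+p$, with $K''$ independent of $i$. When $K''\eta\leq e_0$, implication~\eqref{eq:reset} restores the bound $e(pi+p)\leq K'\eta$. By induction, $e(t)=O(\eta)$ for all $t$.

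Finally, consider any period $[pi,pi+p]$ on which $e=O(\eta)$. Each test satisfies~\eqref{eq:test} up to $O(\eta)$ at its phase. By the first two kinds of tests, $s$ varies by $O(\eta)$ on $[pi,pi+p-1]$, and $\hat s$ varies by $O(\eta)$ on $[pi+1,pi+p]$. By~\eqref{eq:L1}, $|s-\hat s|=O(\eta)$ at time $pi+p$. Since $p\geq3$, both $\xi(pi+1)$ and $\xi(pi+2)$ are within $O(\eta)$ of the point $\big(s(pi),s(pi+p)\big)$. The tests of the third kind then give $h_l\leq f_lg_l+O(\eta)$ at this point. So $s^0,s(p),s(2p),\ldots$ is an $O(\eta)$--path for as long as $e=O(\eta)$.
\end{proof}

\subsection{Realization by prey and predators}

\begin{proof}[Proof of Proposition~\ref{pr:simulation}]
\emph{The species.} We represent each coordinate of $\omega$ by a prey $y_i$, through the increasing affine bijection from its range onto $[b_0,1]$. In particular, $y_i=X$ for a coordinate of type $X$. For such a coordinate, let $F_i$ be the variable $G$ of the same stock, seen as an affine function of $y$. For the other coordinates, let $F_i=\Lambda$. Each $y_i$ comes with a second prey $\bar y_i$ and a predator $z_i$, and we put
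\[
\sigma_i:=y_i/2+\bar y_i-1 .
\]
Write~\eqref{eq:L1}--\eqref{eq:L3} and the inequalities $y_i\leq1$, $\bar y_i\leq1$ as a list of affine inequalities $J_k(y,\bar y)\geq0$. In each of them, the absolute values of the coefficients have sum $O(1)$. After multiplication by a common positive constant, we may assume that $|J_k|\leq1$ on the unit cube. Each $J_k$ gets a further prey $w_k$.

When $J$ is one of the $F_i$ or $J_k$, let
\[
\widetilde J:=J-2\sum_i\max\Big(\frac{\partial J}{\partial y_i},0\Big)\sigma_i .
\]
This function is nonincreasing in every biomass. It equals $J$ when $\sigma=0$, and it is at most $J$ when $\sigma\geq0$. With $\gamma=1+3\psi$, the model is
\[
\begin{array}{c|l|c|c}
\text{species}&\text{growth coefficient}&b&C\\ \hline
y_i&\widetilde F_i-\sigma_i-(z_i-1)\rule{0pt}{14pt}&b_0&\psi\\
\bar y_i&\Lambda-\sigma_i-(z_i-1)&b_0&\psi\\
w_k&\gamma(2-w_k)+\widetilde J_k&1&3\psi\\
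z_i&\gamma(2-z_i)+(2\gamma-\frac12)\sigma_i&1&3\psi
\end{array}
\]
It has $O(d+q)$ species and is computable in polynomial time. By monotonicity, $\widetilde F_i(0)\geq0$ and $\widetilde J_k(0)\geq-1$, so each prey has $r>1$. Each predator has $r=1/2$, and it feeds on and harms exactly $y_i$ and $\bar y_i$. Every species limits itself. Thus we have a two--level model.

\emph{Proof of (i).} A $0$--solution becomes a $(b,C)$--admissible trajectory if we set $\bar y_i=1-y_i/2$ and $w_k=z_i=1$. Composing this affine map with $\omega_0$ defines $\iota$, and Lemma~\ref{le:lift} gives (i).

\emph{The exploitation rate.} Let $0\leq\eps\leq1/2$, and consider a state in $\VV_1\big((1-\eps)b,(1-\eps)C\big)$. Each species $w$ among the $w_k$ and $z_i$ has a growth coefficient of the form $\gamma(2-w)+\Delta$. Condition~\eqref{eq:adm} gives $(1-\eps)\gamma\leq\gamma w(2-w)+w\Delta$, that is,
\begin{equation}
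w\Delta\geq\gamma\big((w-1)^2-\eps\big).
\label{eq:sentinel}
\end{equation}
As $w\geq1/2$, we get $\Delta\geq-2\gamma\eps$. Applying this first to the predators and then to the $w_k$, we obtain
\begin{equation}
\sigma_i\geq-O(\eps),\qquad J_k\geq\widetilde J_k-O(\eps)\geq-O(\eps).
\label{eq:enforced}
\end{equation}
Take $\eps=0$. Then $y_i\leq1$ and $\bar y_i\leq1$, hence $\sigma_i\leq1/2$ and $\widetilde J_k\leq J_k\leq1$. So $\Delta\leq\gamma$, and~\eqref{eq:sentinel} gives $(w-1)^2\leq w$, whence $w<3$. The model is therefore $\psi$--exploited, and so $\varphi$--exploited.

\emph{Proof of (ii).} Estimates~\eqref{eq:enforced} hold at all times. So the vector $\omega$ encoded by $y$ is within $O(\eps)$ of $\Omega$ and satisfies the linear constraints up to $O(\eps)$. Since $z_i\geq1-\eps$, the growth coefficient of $y_i$ is at most $F_i+O(\eps)$, which gives~\eqref{eq:stock} up to $O(\eps)$. After projection onto $\Omega$, we have an infinite $O(\eps)$--solution starting within $O(\eps)$ of $\omega_0(s^0)$. Lemma~\ref{le:clock} provides the required paths if $M$ is large enough. When $\varphi<\crit$ or $\eps=0$, it also shows that one coordinate of $\lambda$ falls from $1-O(\eps)$ to $O(\eps)$ at each step. The corresponding biomass then changes by at least $1/M$.
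\end{proof}

\subsection{Perpetual oscillations and long horizons}

We first recall how Boolean computations are written as quadratic systems. Impose $1\leq s_i\cdot s_i$ and $1\leq\hat s_i\cdot\hat s_i$, so that all coordinates are bits $\pm1$. A clause with three literals $\ell_1,\ell_2,\ell_3$ is expressed by $0\leq\frac14(\ell_1+\ell_2+\ell_3+1)\cdot1$. Along an $\eta$--path, the coordinates have absolute value at least $1-\eta$. A clause violated by their signs would thus have value at most $(3\eta-2)/4$, which is less than $-\eta$ if $\eta\leq1/10$. Hence \emph{the signs of a $1/10$--path form a path}.

Consider a Boolean circuit that maps a word to the next one and may also signal ``stop''. We store the word in the state, put the values of the gates in extra coordinates of $\hat s$, and describe the gates and the absence of ``stop'' by clauses. This gives a quadratic system, with $d+q$ linear in the size of the circuit, whose paths follow the iterates of the circuit until it stops.

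\medskip

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Take $\eps=1/(10M)$. For (b1), apply Proposition~\ref{pr:simulation} with $d=1$ and no constraint. By (i), $\iota(0)\in\VV(b,C)$. Infinite admissible trajectories are bounded by~\eqref{eq:exploited}, so $\ST(b,C)\neq\emptyset$ by Proposition~\ref{pr:steady}. By (ii), no infinite $\big((1-\eps)b,(1-\eps)C\big)$--admissible trajectory from $\iota(0)$ is eventually constant, or even convergent.

For (b2), use a circuit of size $O(m)$ that increments a binary counter with $m$ bits and stops on overflow. Let $s^0$ encode the value zero. There is a path of length $2^m-1$ from $s^0$, and no infinite $1/10$--path. Since $p(2^m-1)\geq2^m$, the state $\iota(s^0)$ has the required properties.
\end{proof}

The oscillation in (b1) survives perturbation. Take any Lotka--Volterra model with coefficients close enough to those above, thresholds close to $(1-\eps/2)(b,C)$, and an initial state close to $\iota(0)$. This state is viable, because the periodic trajectory built from the constant path satisfies the new constraints strictly. The set $\{x\geq0\mid R(x)\geq0\}$ stays uniformly bounded under small perturbations, since a two--level matrix admits no nonzero $x\geq0$ with $Ax\geq0$. Hence every admissible trajectory of the perturbed model is $\big((1-\eps)b,(1-\eps)C\big)$--admissible for the original one. If it is infinite and starts close to $\iota(0)$, it oscillates forever.

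\subsection{Complexity of the viability problem}

We use standard facts from complexity theory, for which see \citet{Papadimitriou}.

\medskip

\begin{proof}[Proof of Theorem~\ref{th:complexity}]
\emph{Upper bounds.} Fix a positive rational $\varphi'\leq\varphi$. From the input, compute a Lipschitz constant $\ell\geq1$ of $x\mapsto xR(x)$ on the box $[b,C/\varphi']$, and put $\delta=\eps\min_iC_i/(2\ell)$. The points of the grid $b+\delta\NN^n$ in this box have polynomial bit size. Take a $(b,(1-\eps/2)C)$--admissible trajectory in the box, and round all its states except the first down to the grid. The result is $(b,(1-\eps)C)$--admissible.

If $\varphi\geq\crit$, Proposition~\ref{pr:recovery}, used with $\eps/2$, shows that a yes--instance has such a grid trajectory that is constant after a number of steps depending only on $\varphi$ and $\eps$. A no--instance has none. So the problem is in NP.

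For any $\varphi$, a yes--instance has an infinite $(b,(1-\eps)C)$--admissible grid trajectory, and a no--instance has none. This can be tested by a nondeterministic walk with more steps than there are grid points. By Savitch's theorem, the problem is in PSPACE.

\emph{Hardness.} Let $\eps\leq1/(10M)$. Given an instance of 3--SAT, impose its clauses on $\hat s$, and let $s^0=(1,\ldots,1)$. If the formula is satisfiable, there is an infinite path from $s^0$. If it is not, there is no $1/10$--path of length one. Proposition~\ref{pr:simulation} gives NP--hardness for every $\varphi$.

Deciding whether the iterates of a circuit from a given word never stop is PSPACE--complete, since a circuit can compute the next configuration of a machine working in polynomial space. For $\varphi<\crit$, Proposition~\ref{pr:simulation} reduces this question to $\textsc{Viab}(\varphi,\eps)$.

\emph{Undecidability.} There is a fixed two--counter machine for which halting, as a function of the initial counter values, is undecidable \citep{Minsky}. View its program as a graph whose edges carry a zero test, a nonzero test with decrement, or an increment. Add an entry edge leading to the first instruction. No edge leaves the halting instruction.

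Encode a counter value $k$ by a coordinate $c=2^{-k}$. The two tests become $c\geq1$ and $c\leq1/2$, and the updates are linear. Record the last edge used by coordinates $\beta_e$, subject to $0\leq\hat\beta_e\leq\hat\beta_e\cdot\hat\beta_e$ and $\sum_e\hat\beta_e=1$. Using edge $e$ requires finitely many affine inequalities $g\geq0$. They say that the previous edge ends where $e$ begins, that the test of $e$ holds, and that both counters are correctly updated. We impose each of them as $0\leq\hat\beta_e\cdot g$. After scaling, this is a fixed quadratic system, which has an infinite path from an encoded configuration exactly when the machine does not halt. Proposition~\ref{pr:simulation}, with $\eps=0$, concludes the proof.
\end{proof}

\section{Numerical illustration with the hake--anchovy couple}
\label{sec:peru}

We check that the assumption of Proposition~\ref{pr:recovery} can hold in a fitted model. With biomasses in thousands of tonnes, the model of \citet{ODOT} for Peruvian anchovy $y$ and hake $z$ has
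\[
R_y=2.25-y/29\,828-1.22\times10^{-3}z,\qquad R_z=0.945+4.845\times10^{-5}y,
\]
and $b=(7\,000,\,200)$. Their description of the kernel covers minimal catches up to about $(5\,399,\,56.8)$. We take $C=(7\,500,\,140)$, well outside this range. The kernel is not empty, because the state $(16\,000,\,200)$ can be held constant with catches of about $(7\,513,\,144)$.

Along an infinite admissible trajectory, $z\geq200$ gives
\[
y(t+1)\leq y(t)\big(2.006-y(t)/29\,828\big)-7\,500 .
\]
The right side is at most $22\,510$. Two more iterations give the bounds $20\,670$ and $19\,650$, so $y(t)\leq19\,650$ for $t\geq3$. The right side is also less than $y(t)-1$ when $y(t)\leq13\,800$, so viability forces $y(t)>13\,800$ at all times. For $t\geq3$, the anchovy constraint then yields
\[
1.22\times10^{-3}z(t)\leq2.25-\frac{y(t)}{29\,828}-\frac{13\,800+7\,500}{y(t)}\leq0.508,
\]
and hence $z(t)\leq417$. Thus $x(t)\leq3C$ from time $3$ on. Proposition~\ref{pr:recovery}, with the law of Lemma~\ref{le:upper}, applies to the shifted trajectory, and the kernel is given by~\eqref{eq:kernel}. The bound $\lceil25\eps^{-2}\rceil$ is a worst case over all models, and it should not be read as an estimate of the recovery time of this fishery.

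\section{Conclusion}

For concave ecosystem models with one unbounded effort per species, one universal constant decides whether viable management can always be reduced to a finite transition followed by a steady state. At and above $\crit$ it can, at an arbitrarily small cost in catches, and the time needed does not depend on the size or the structure of the food web. Below $\crit$, steady states may exist and be out of reach, and a simulation over a horizon exponential in the number of species may fail to reveal an unavoidable violation of the constraints.

The negative results are worst--case statements. Our examples have many species and designed coefficients, and we do not claim that lightly exploited natural ecosystems behave in this way. The positive results require every species to be harvested, selectively and without uncertainty. The exact value of $\crit$ remains open, as does the least number of species for which perpetual oscillation can be forced.

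\end{document}
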